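# Non-Separable, Concave Utilities are Hard under Perfect Price Discrimination: A Tight Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In Vazirani's perfect price discrimination market, a middleman charges buyers per unit of utility. Each buyer chooses her own rate, and the middleman sells no part of a good at a loss. Equilibria for non-separable, concave utilities were claimed to be computable by a convex program. We show that they need not exist, and we determine how well they can be approximated.

Suppose that adding goods to a bundle raises no marginal utility by more than a factor $\gamma\ge1$. Then the program, with its prices divided by $\gamma$, clears the market and gives each buyer at least a $1/(1+\gamma)$ fraction of her optimal utility. Achieving any larger constant fraction is NP-hard, even in markets that have an exact equilibrium. Thus the threshold is a factor of 2 under diminishing returns, and for general concave utilities every constant factor is NP-hard. The first welfare theorem holds up to the same factor $1+\gamma$, and this too is tight.

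## 1 Introduction

Computing an equilibrium of a Fisher market is PPAD-complete already for separable, piecewise-linear, concave utilities [CT09, VY11]. Goel and Vazirani [GV11] showed that these utilities become tractable if goods are sold through a middleman who price-discriminates perfectly. Equilibria then solve a generalization of the Eisenberg–Gale convex program. Végh [Veg11] gave a combinatorial approximation algorithm for arbitrary separable, concave utilities.

Vazirani [Vaz10] extended the model to non-separable utilities, with advertising on several web sites as the motivating application. His main theorem states that, for continuously differentiable concave or quasiconcave utilities, the same program gives an equilibrium, and that equilibrium prices are unique and can be computed efficiently. This would mean that price discrimination removes the computational difficulty of markets almost entirely.

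We show that this conclusion does not survive the passage to non-separable utilities, even concave ones. The program can still be solved, but its solution is in general only an approximate equilibrium. Unless P = NP, no efficient algorithm has a better constant guarantee.

The closest earlier result concerns the traditional Fisher model. Garg, Tao and Végh [GTV25] proved that the optimum of this program gives every buyer at least half the utility of her best affordable bundle. Our upper bound for concave utilities adapts their result, and for $\gamma=1$ the factor follows from their theorem and Lemma 1(i) below. They also observed that raising prices can raise the utility that the program's first-order conditions assign to a buyer. Our lower bound exploits this effect.

To our knowledge, no matching lower bound has been published for the traditional model. The available hardness results for approximately optimal bundles give some constant factor and rely on a PCP theorem for PPAD [DFHM26, GHT26].

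### 1.1 Price discrimination and our results

Call an outcome an *$\alpha$-equilibrium* if the market clears, all money is spent, nothing is sold at a loss, and no buyer can multiply her utility by more than $\alpha$ by choosing another rate. Call a utility function *$\gamma$-bounded* if enlarging a bundle raises no marginal utility by more than a factor $\gamma$. The case $\gamma=1$ is that of diminishing returns. It includes sums of increasing concave functions of nonnegative linear forms, such as the utility of an advertiser whose sites have overlapping audiences.

For every fixed rational $\gamma\geq 1$ and $0<\delta<1$, we prove the following about markets with continuously differentiable, nondecreasing, non-satiated, $\gamma$-bounded utilities.

- A $(1+\gamma)$-equilibrium always exists. For concave utilities the convex program yields one, and under the numerical assumptions of Section 3 a $(1+\gamma+\varepsilon)$-equilibrium can be computed in polynomial time (Theorems 2 and 3).
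- A $(1+\gamma-\delta)$-equilibrium need not exist, even for one buyer with a concave utility (Theorem 5).
- For concave utilities, it is NP-hard to distinguish markets that have an exact equilibrium from those that have no $(1+\gamma-\delta)$-equilibrium (Theorem 6). This is our main result.
- No allocation improves on an exact equilibrium by more than a factor $1+\gamma$ for all buyers at once. An improvement by $1+\gamma-\delta$ is possible, even for concave utilities (Theorems 8 and 9).

The results of [GV11, Veg11] on separable utilities are unaffected.

## 2 The Market Model

There is a set $B$ of $n$ buyers and a set $G$ of $g$ divisible goods, with one unit of each. Buyer $i$ has money $m_i>0$ and a utility function $f_i:\mathbb R_+^g\to\mathbb R_+$. Throughout, utilities are continuously differentiable, nondecreasing and non-satiated, and $f_i(0)=0$. We drop the index when discussing one buyer. We write $e_j$ for one unit of good $j$ and $\mathbf 1$ for one unit of every good.

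The middleman buys goods at prices $p\ge0$. A buyer names a rate $r$ and pays $f(y)/r$ for a bundle $y$. Define
$$D_jf(y)=\min\{\partial_jf(y'):0\le y'\le y\}.$$
This function is continuous and nonincreasing in $y$. The condition that the middleman sells no part of a good at a loss [Vaz10, Section 2.2] is
$$D_jf(y)\ge r\,p_j\qquad\text{for every } j \text{ with } y_j>0.$$
Such a bundle is *feasible at rate $r$*. (The displayed condition in [Vaz10] ranges over all $j$, but that paper applies it only to goods that are sold. Otherwise a buyer could buy nothing whenever a good she does not value had a positive price.)

The lowest rate at which the buyer can pay for $y$ is $f(y)/m$, and at this rate she spends all her money. So she can obtain $y$ exactly when
$$p_j\,f(y)\le m\,D_jf(y)\qquad\text{for every } j \text{ with } y_j>0. \tag{1}$$
We call such bundles *attainable*. Let $V(p)$ be the supremum of $f$ over attainable bundles. The buyer's optimal rate is $V(p)/m$.

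Prices $p$ and an allocation $x$, with $\sum_i x_{ij}\le1$ for all $j$, form an **$\alpha$-equilibrium** if:

1. every good with a positive price is sold out;
2. every bundle $x_i$ is attainable;
3. $\alpha f_i(x_i)\ge V_i(p)$ for every buyer $i$.

An *equilibrium* is a 1-equilibrium.

One might also ask that the middleman deliver each buyer's utility at least cost. We call an $\alpha$-equilibrium *thrifty* if each $x_i$ is cheapest among the attainable bundles of the same utility. Our lower bounds hold whether or not this is required.

The function $f$ is **$\gamma$-bounded** if $\partial_jf(y)\le\gamma\,\partial_jf(y')$ for all $j$ and all $y'\le y$. In optimization this property is known as weak DR-submodularity [HSK17]. It is preserved under sums. If $\gamma=1$, then $D_jf=\partial_jf$.

### 2.1 Buyers' rates and first-order conditions

In [Vaz10, Section 2.2], the maximal bundles feasible at rate $r$ are identified with the solutions of the first-order conditions $\partial_jf(y)\le rp_j$, with equality when $y_j>0$. The link to the convex program rests on this identification, which fails in both directions. If goods are complements, a first-order solution need not be feasible. If they are substitutes, a buyer may gain by declining a cheap good, since this keeps her marginal utility for other goods high.

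**Example.** There is one buyer, with $m=1$ and
$$f(y)=y_1+\ln(1+y_1+y_2).$$
This function is concave and 1-bounded. In an equilibrium both prices must be positive, since otherwise $V(p)=\infty$. So the buyer receives $(1,1)$, of utility $1+\ln3<2.1$, and (1) gives $p_1\le(4/3)/(1+\ln 3)<0.64$.

The bundle $(4/3,0)$ has utility between $2.18$ and $2.19$, and there $\partial_1f=10/7>0.64\cdot2.19$. It is therefore attainable and better. Hence this market has no equilibrium.

We will use three simple facts. Write $Df$ for the vector $(D_jf)_j$.

**Lemma 1.** *Let $f$ be $\gamma$-bounded.*

*(i) $Df(y)\cdot y\le f(y)$. Hence every attainable $y$ with $f(y)>0$ satisfies $p\cdot y\le m$.*

*(ii) If $w\le y$, then $f(y)\le f(w)+\gamma\,Df(w)\cdot(y-w)$.*

*(iii) $D_jf(\mathbf 1)>0$ for some $j$. Hence $V(p)>0$, and the buyer has positive utility in every $\alpha$-equilibrium.*

**Proof.** For (i), integrate $\nabla f$ along the segment from $0$ to $y$, and then use (1). For (ii), integrate from $w$ to $y$. On this segment $\partial_jf\le\gamma D_jf(w)$.

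For (iii), non-satiation gives a point $w\ge\mathbf 1$ and a good $j$ with $\partial_jf(w)>0$. Then $D_jf(\mathbf 1)\ge\partial_jf(w)/\gamma>0$. A small enough amount of good $j$ is thus attainable and has positive utility. ∎

## 3 What the Convex Program Achieves

The program of [Vaz10] is
$$\text{maximize }\ \Phi(x)=\sum_{i\in B}m_i\log f_i(x_i)\quad\text{subject to }\ \sum_{i\in B}x_{ij}\le1\ \ (j\in G),\quad x\ge0. \tag{2}$$

For non-concave utilities we use the Hartman–Stampacchia theorem [HS66] instead. It states that if $K\subset\mathbb R^d$ is nonempty, compact and convex, and $\varphi:K\to\mathbb R^d$ is continuous, then some $x\in K$ satisfies $\varphi(x)\cdot(x'-x)\le0$ for all $x'\in K$.

Let $X$ be the set of allocations in which every good is sold out.

**Theorem 2.** *Every market with $\gamma$-bounded utilities has a $(1+\gamma)$-equilibrium. If the utilities are also concave and $(x,q)$ is an optimal primal–dual pair for (2), then $(x,q/\gamma)$ is a thrifty $(1+\gamma)$-equilibrium.*

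**Proof.** Suppose first that the utilities are concave. All of them are positive at the optimum. The KKT conditions say that goods with $q_j>0$ are sold out, and that $q_j\ge m_i\partial_jf_i(x_i)/f_i(x_i)$, with equality if $x_{ij}>0$. Since $D_jf_i\ge\partial_jf_i/\gamma$, the bundle $x_i$ is attainable at prices $p=q/\gamma$.

By concavity, every bundle $y$ satisfies
$$f_i(y)\le f_i(x_i)\Big(1+\frac{q\cdot(y-x_i)}{m_i}\Big). \tag{3}$$
If $y$ is attainable and has positive utility, then $q\cdot y\le\gamma m_i$ by Lemma 1(i). So $f_i(y)\le(1+\gamma)f_i(x_i)$. Inequality (3) also shows that no bundle of utility $f_i(x_i)$ is cheaper than $x_i$.

Now drop concavity. Let $M=\sum_im_i$. By Lemma 1(iii), we can choose $\varepsilon>0$ smaller than $m_i\max_jD_jf_i(\mathbf 1)/M$ for every $i$. Apply the Hartman–Stampacchia theorem on $X$ to
$$\varphi_{ij}(x)=\frac{m_iD_jf_i(x_i)}{\max\{f_i(x_i),\varepsilon\}}.$$
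For the resulting $x$, put $p_j=\max_i\varphi_{ij}(x)$. Then $x_{ij}>0$ implies $\varphi_{ij}(x)=p_j$.

By Lemma 1(i), $p\cdot x_i\le m_i$ for each $i$, so every price is at most $M$. The choice of $\varepsilon$ now forces $f_i(x_i)>\varepsilon$. Hence $x_i$ is attainable, and $Df_i(x_i)\le f_i(x_i)\,p/m_i$. For attainable $y$ of positive utility, Lemma 1 gives
$$f_i(y)\le f_i(x_i+y)\le f_i(x_i)\Big(1+\frac{\gamma\,p\cdot y}{m_i}\Big)\le(1+\gamma)f_i(x_i).\qquad∎$$

To obtain an algorithm, we need to handle finite precision. Call a market *regular* if its input includes a number $L\geq 1$, in binary, such that:

- on $[0,1]^g$, each $f_i$ and $\nabla f_i$ can be evaluated to any precision in polynomial time;
- on $[0,1]^g$, each $\nabla f_i$ is $L$-Lipschitz and has entries at most $L$;
- $f_i(\mathbf 1)\ge1/L$ for every $i$, and every good $j$ has a buyer $i$ with $\partial_jf_i(\mathbf 1)\ge1/L$.

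**Theorem 3.** *In a regular market with concave, $\gamma$-bounded utilities, a $(1+\gamma+\varepsilon)$-equilibrium can be computed in time polynomial in the input size, $\log\gamma$ and $\log(1/\varepsilon)$.*

**Proof.** Scale money and prices so that $\sum_im_i=1$, and let $\mu=\min_im_i$. Let $x^*\in X$ be optimal for (2). Its dual prices sum to at most 1, because $\nabla f_i(x_i^*)\cdot x_i^*\le f_i(x_i^*)$. So (3) with $y=\mathbf 1$ gives $f_i(x_i^*)\ge\mu/(2L)$.

Let $s>0$ be a small rational number. On the polytope $\{x\in X: x_{ij}\ge s^2/(4n)\text{ for all } i,j\}$, all utilities are at least $s^2/(4nL)$. This polytope contains a mixture of $x^*$ and the uniform allocation whose value is at least $\Phi(x^*)-s^2/2$. The ellipsoid method [GLS88] therefore finds a rational $x\in X$ with $\Phi(x)\ge\Phi(x^*)-s^2$, in time polynomial in the input size and $\log(1/s)$.

Put $t_i=f_i(x_i)/f_i(x_i^*)$. Summing (3) gives $\sum_im_it_i\le1$, and so
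$$\sum_im_i(t_i-1-\log t_i)\le s^2.$$
All terms are nonnegative. If $s^2\le\mu/10$, it follows that $t_i\ge1/2$, so $f_i(x_i)\ge\mu/(4L)$.

For an allocation in $X$, write $w_{ij}=\partial\Phi/\partial x_{ij}$ and $q_j=\max_iw_{ij}$. By regularity and $\gamma$-boundedness, there is $\Lambda\ge1$, polynomial in $n,g,L,\gamma,1/\mu$ and independent of $s$, with the following property. On the points of $X$ within distance $1/\Lambda$ of $x$, the gradient $\nabla\Phi$ is $\Lambda$-Lipschitz and every $q_j$ is at least $1/\Lambda$. Assume $2ngs\le1/\Lambda$.

If $x_{ij}\ge s$, then moving $s$ units of good $j$ from buyer $i$ to a buyer attaining $q_j$ raises $\Phi$ by at least $s(q_j-w_{ij})-\Lambda s^2$. Hence $q_j-w_{ij}\le(\Lambda+1)s$.

Now hand every share smaller than $s$ to a largest holder of that good. This moves $x$ by at most $2ngs$. At the new allocation, every positive share satisfies
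$$w_{ij}\ge q_j-6ng\Lambda s\ge(1-\eta)q_j,\qquad\text{where }\eta=6ng\Lambda^2s.$$
Choose rational prices with $(1-2\eta)q_j\le\gamma p_j\le(1-\eta)q_j$. All goods are sold out and every bundle is attainable. By concavity and Lemma 1(i), every attainable $y$ of positive utility satisfies
$$f_i(y)\le f_i(x_i)\Big(1+\frac{q\cdot y}{m_i}\Big)\le f_i(x_i)\Big(1+\frac{\gamma}{1-2\eta}\Big).$$
An $s$ of polynomial bit length meets all the requirements and makes the last factor at most $1+\gamma+\varepsilon$. ∎

## 4 The Matching Lower Bound

Fix rationals $\gamma\ge1$ and $0<\delta<1$, and an integer $N>(1+\gamma)^2/\delta$. Our utilities are built from two functions.

The first is a smooth cap. For $a>0$, define $h_a$ on $\mathbb R$ by
$$h_a(0)=0,\qquad h_a'(s)=\min\{1,\max\{0,a+1-s\}\}.$$
It is concave and nondecreasing, and $h_a(s)\le s$. It equals $s$ for $s\le a$ and equals $a+\frac12$ for $s\ge a+1$.

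The second rewards balanced bundles. For a vector $v\ge0$ with Euclidean norm $\|v\|$, let $H(v)=\|v\|^2/2$ if $\|v\|\le1$, and $H(v)=\|v\|-\frac12$ otherwise. Put
$$\Gamma(v)=\gamma\sum_jv_j-(\gamma-1)H(v).$$
The function $H$ is convex, $H(v)\le\|v\|$, and $\partial_jH(v)=v_j/\max\{1,\|v\|\}$. Consequently:

- **(Γ1)** $\Gamma$ is concave and continuously differentiable, and its partial derivatives lie in $[1,\gamma]$.
- **(Γ2)** $\partial_j\Gamma(e_j)=1$.
- **(Γ3)** If $v$ spreads a total amount $\sigma$ evenly over $N^2$ coordinates, then $\Gamma(v)\ge\gamma\sigma(1-1/N)$.

### 4.1 A market with one buyer

We first describe a buyer, the *guard*, who gains almost a factor $1+\gamma$ by declining one good. She values a good $0$ and a set $C$ of $c\ge N^2$ further goods. Let
$$A=N(\gamma c+2),\qquad U=A+\tfrac32.$$
She has money $m_0$ and utility
$$f_0(y)=y_0+\Gamma(y_C)+h_A(R(y)),\qquad R(y)=(A+1)y_0+(1+\gamma)\sum_{j\in C}y_j-\Gamma(y_C).$$
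Note that $f_0(e_0)=U$.

**Lemma 4.** *The function $f_0$ is concave and $\gamma$-bounded, and the following hold.*

*(a) If an attainable bundle contains one unit of good $0$ and one unit of a good $j\in C$, then $p_j\le m_0/U$.*

*(b) If $N^2$ goods of $C$ have price at most $m_0/U$, then $V_0(p)>(1+\gamma-\delta)f_0(\mathbf 1)$.*

*(c) Suppose all prices are positive, $p_0=m_0/U$, and $p_j>(1+\gamma)m_0/U$ for all $j\in C$. Then $e_0$ is the unique best attainable bundle.*

**Proof.** The function $(u,v)\mapsto u+h_A(v-u)$ is concave and is nondecreasing in $u$. We obtain $f_0-y_0$ by substituting $\Gamma$ for $u$ and a linear function for $v$. So $f_0$ is concave.

By (Γ1), $R$ is nondecreasing. Hence $\theta(y)=h_A'(R(y))\in[0,1]$ is nonincreasing. We have
$$\partial_0f_0=1+(A+1)\theta,\qquad \partial_jf_0=(1-\theta)\,\partial_j\Gamma+\theta(1+\gamma)\quad(j\in C).$$
The first derivative is nonincreasing. The second lies between $1+\theta$ and $\gamma+\theta\le\gamma(1+\theta)$. So $f_0$ is $\gamma$-bounded.

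(a) At $e_0+e_j$ we have $\theta=0$, so $\partial_jf_0=1$ there by (Γ2). The given bundle therefore has $D_jf_0\le1$ and utility at least $U$. Apply (1).

(b) Let $y$ spread $\sigma=A/(1+\gamma/N)$ evenly over the $N^2$ cheap goods, with $y_0=0$. By (Γ3), $R(y)\le\sigma(1+\gamma/N)=A$. So $\theta=1$ at every $y'\le y$, which gives $D_jf_0(y)=1+\gamma$ for $j\in C$. Also $f_0(y)=(1+\gamma)\sigma$. Since $\sigma\le U$, the bundle $y$ is attainable.

On the other hand, $f_0(\mathbf 1)\le U+\gamma c\le A(1+1/N)$. Therefore
$$\frac{V_0(p)}{f_0(\mathbf 1)}\ge\frac{1+\gamma}{(1+\gamma/N)(1+1/N)}\ge1+\gamma-\frac{(1+\gamma)^2}{N}>1+\gamma-\delta.$$

(c) The bundle $e_0$ is attainable because $D_0f_0(e_0)=1$. Let $y$ be attainable with $f_0(y)\ge U$. By (1), it contains no good that the guard does not value. It contains no good of $C$ either, since $\partial_jf_0\le1+\gamma$. So $f_0(y)\ge U$ requires $y_0\ge1$. Then $\partial_0f_0(y)=1$, and (1) gives $f_0(y)\le U$. Thus $y=e_0$. ∎

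**Theorem 5.** *There is a market with one buyer, whose utility is concave and $\gamma$-bounded, that has no $(1+\gamma-\delta)$-equilibrium.*

**Proof.** Take the guard alone, with $c=N^2$. Her utility is unbounded along each good, so in any $\alpha$-equilibrium all prices are positive and she receives $\mathbf 1$. Apply parts (a) and (b) of Lemma 4. ∎

### 4.2 The reduction

**Theorem 6.** *Fix rationals $\gamma\ge1$ and $0<\delta<1$. Given a regular market with concave, $\gamma$-bounded utilities, specified by explicit formulas, it is NP-hard to distinguish between the following cases:*

- *the market has a thrifty equilibrium;*
- *the market has no $(1+\gamma-\delta)$-equilibrium.*

We reduce from 3SAT. The two literals of each variable become buyers who must share one good, a *token*. A literal who holds at least half the token can take the goods of her clauses only at a low price. The guard objects if all goods of some clause have a low price.

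**Proof.** Given a formula, create the following goods:

- $N^2$ *clause goods* for each clause, forming a set $C$ of size $c$;
- a token for each variable;
- a *private good* for each of the two literals of each variable;
- the guard's good $0$.

Set
$$\kappa=\frac1{2c},\qquad a=\gamma+4,\qquad W=a(1+2\gamma),\qquad Q=W+\gamma+1.$$
The guard is as in Section 4.1, with money $m_0=\kappa U/Q$. Thus $m_0/U=\kappa/Q$.

Each literal $\ell$ is a buyer with money 1. For a bundle of hers, let $t$ be the amount of her variable's token. Let $z$ be $a$ times the amount of her private good, plus $\kappa$ times the total amount of the goods of clauses containing $\ell$. Her utility is
$$F(z,t)=z+t+h_1(t)+2\gamma\,h_a(z+at).$$
This utility is concave and 1-bounded, and
$$F_z=1+2\gamma h_a'(z+at),\qquad F_t=1+h_1'(t)+2\gamma a\,h_a'(z+at).$$
The market is constructed in polynomial time. It is regular, since the gradients have polynomially bounded entries and Lipschitz constants, all $f_i(\mathbf 1)\ge 1$, and every good has a buyer whose marginal utility for it is always at least $\kappa$.

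Direct substitution gives
$$W\le F(z,0)<Q\quad\text{and}\quad F_z(z,0)\ge1+\gamma\qquad\text{for } a\le z\le a+\tfrac12, \tag{4}$$
$$F(z,t)\ge Q\quad\text{and}\quad F_z(z,t)=1\qquad\text{for } z\ge a,\ t\ge\tfrac12, \tag{5}$$
$$F(a,1)=Q+1\quad\text{and}\quad F_t(a,1)=2. \tag{6}$$

**An approximate equilibrium gives a satisfying assignment.** Let $(x,p)$ be a $(1+\gamma-\delta)$-equilibrium. Along each good, some buyer's utility is unbounded. So all prices are positive and all goods are sold out. By (1) and Lemma 1(iii), nobody holds a good that she does not value.

Hence each literal holds all of her private good, the guard holds all of good $0$, and each token is divided between its two literals. For each variable, choose a literal who holds at least half the token and declare her false.

Suppose that all literals of some clause are false, and let $j$ be a good of that clause. If one of these literals holds some of $j$, then (1) and (5) give $p_j\le\kappa/Q$. Otherwise the guard holds all of $j$, and Lemma 4(a) gives the same bound.

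So all $N^2$ goods of the clause have price at most $m_0/U$. The guard's utility is at most $f_0(\mathbf 1)$, so Lemma 4(b) contradicts Condition 3. The assignment therefore satisfies the formula.

**A satisfying assignment gives a thrifty equilibrium.** Give good $0$ to the guard, each private good to its literal, and each token to the false literal of its variable. Divide each clause good among the true literals of its clause so as to minimize $\sum_{\ell\text{ true}}z_\ell^2$, where $z_\ell$ is the resulting value of $z$ for buyer $\ell$.

Then $a\le z_\ell\le a+\frac12$. For $j\in C$, let $\zeta_j$ be the least $z_\ell$ among the true literals of its clause. By minimality, every holder of $j$ has $z_\ell=\zeta_j$.

The function $\omega(z)=F_z(z,0)/F(z,0)$ is decreasing. By (4), it exceeds $(1+\gamma)/Q$ on $[a,a+\frac12]$. Put $\pi_\ell=\omega(z_\ell)$ if $\ell$ is true and $\pi_\ell=1/(Q+1)$ if $\ell$ is false. The prices are as follows.

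| Good | Price |
|---|---|
| private good of $\ell$ | $a\,\pi_\ell$ |
| clause good $j$ | $\kappa\,\omega(\zeta_j)$ |
| token | $2/(Q+1)$ |
| good $0$ | $\kappa/Q$ |

All goods are sold out. Every clause good costs more than $(1+\gamma)m_0/U$, so by Lemma 4(c) the guard has her unique best attainable bundle.

Consider a literal $\ell$. Every good that contributes to her $z$ costs at least $\pi_\ell$ per unit of $z$, with equality for the goods she holds. Together with (5) and (6), this shows that her bundle satisfies (1) with equality. It also shows that every attainable bundle satisfies
$$z>0\ \Rightarrow\ F_z(z,t)\ge\pi_\ell F(z,t),\qquad\quad t>0\ \Rightarrow\ F_t(z,t)\ge\frac{2F(z,t)}{Q+1}. \tag{7}$$
Moreover, every bundle costs at least $\pi_\ell z+2t/(Q+1)$, and her own costs exactly this much.

We first check that an attainable bundle with $z=0$ has utility less than $W$. If $t\ge2$, then $F_t=1$, and (7) gives $F\le(Q+1)/2<W$. If $t<2$, then $F<\frac72+2\gamma(a+\frac12)<W$.

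*Suppose $\ell$ is true.* Take an attainable bundle with $F(z,t)\ge F(z_\ell,0)$. By (4) its utility is at least $W$, so $z>0$. Then (7) gives $F_z(z,t)\ge F_z(z_\ell,0)$, that is, $h_a'(z+at)\ge h_a'(z_\ell)$. Since $a\le z_\ell<a+1$, this forces $z+at\le z_\ell$. Hence
$$F(z,t)\le z+2t+2\gamma h_a(z_\ell)\le F(z_\ell,0)-(a-2)t.$$
So $t=0$ and $z=z_\ell$. Her bundle is therefore optimal, and cheapest among optimal bundles.

*Suppose $\ell$ is false.* An attainable bundle with $F(z,t)>Q+1$ would have $z>0$, and then $F_z>1$ by (7). This means $z+at<a+1$, so
$$F(z,t)\le z+2t+2\gamma(a+\tfrac12)<Q,$$
a contradiction. So her bundle is optimal.

By concavity, (5) and (6), $F(z,t)\le Q+1+(z-a)+2(t-1)$. Thus every bundle of utility $Q+1$ has $z+2t\ge a+2$, and costs at least as much as hers. The equilibrium is thrifty. ∎

**Corollary 7.** *Let $\alpha\ge1$ be any constant. For concave utilities, and hence for quasiconcave ones, an $\alpha$-equilibrium need not exist. Finding one is NP-hard even in markets that are promised to have an exact equilibrium.*

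**Proof.** Apply Theorems 5 and 6 with $\gamma\ge\alpha$. The proof of Theorem 6 reads a satisfying assignment off any $\alpha$-equilibrium. ∎

The construction also shows that equilibrium prices are not unique, even among thrifty equilibria with $\gamma=1$. The price of a private good reveals the truth value of its literal, so distinct satisfying assignments give distinct price vectors.

One might try to repair the model by checking for losses only at the final bundle, that is, by replacing $D_jf$ with $\partial_jf$ in (1). For concave utilities, $\nabla f(y)\cdot y\le f(y)$, so attainable bundles of positive utility still cost at most $m$. Then (3) shows that the optimal pair $(x,q)$ is a 2-equilibrium for all concave utilities. However, the change has no effect on 1-bounded utilities. By Theorem 6, every constant factor below 2 remains NP-hard in the repaired model.

## 5 The Welfare Theorems

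The second welfare theorem fails for concave utilities. In the example of Section 2.1, giving everything to the buyer is Pareto optimal. Changing her money only rescales prices, so no amount of money produces an equilibrium.

The first welfare theorem holds in an approximate form.

**Theorem 8.** *Let $(x,p)$ be an equilibrium of a market with $\gamma$-bounded utilities. Then every allocation $y$ satisfies*
$$\sum_{i\in B}m_i\frac{f_i(y_i)}{f_i(x_i)}\le(1+\gamma)\sum_{i\in B}m_i.$$
*In particular, no allocation multiplies every buyer's utility by more than $1+\gamma$.*

**Proof.** Fix a buyer and drop her index. Take any $u>f(x)=V(p)$, and let $r=u/m$. Apply the Hartman–Stampacchia theorem to $Df(w)-rp$ on the box $0\le w\le y$. This gives a bundle $w$ such that
$$D_jf(w)\ge rp_j\ \text{ if } w_j>0,\qquad D_jf(w)\le rp_j\ \text{ if } w_j<y_j.$$
If $f(w)\ge u$, then scaling $w$ down gives an attainable bundle of utility $u$, which is impossible. So $f(w)<u$, and Lemma 1(ii) gives $f(y)\le u+\gamma r\,p\cdot y$.

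Letting $u$ decrease to $f(x)$, we obtain
$$m\,f(y)/f(x)\le m+\gamma\,p\cdot y.$$
Now sum over the buyers. By Condition 1 and Lemma 1(i), $\sum_ip\cdot y_i\le\sum_jp_j=\sum_ip\cdot x_i\le\sum_im_i$. ∎

### 5.1 The factor in the first welfare theorem is tight

**Theorem 9.** *For all rationals $\gamma\ge1$ and $0<\delta<1$, there is a market with concave, $\gamma$-bounded utilities that has a thrifty equilibrium and another allocation giving every buyer more than $1+\gamma-\delta$ times her equilibrium utility.*

**Proof.** Let $N$ be as in Section 4. Put $k=N^2$, $E=N(\gamma k+1)$ and $b=E(1-2/N)$. There are $k+1$ goods and $k+1$ buyers, each with money 1. For buyer $i$, write $y_{-i}$ for the vector of goods other than $i$, and $Y$ for their total amount. Her utility is
$$f_i(y)=Ey_i+\Gamma(Ey_{-i})+\frac1N\,h_E(Ey_i+2E^2Y)+h_b(E^2Y).$$
Each term is concave and $\gamma$-bounded.

Set all prices to 1 and give good $i$ to buyer $i$. Her utility is $u=E(1+1/N)$, which also equals $D_if_i(e_i)$. So her bundle is attainable.

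Let $y$ be any attainable bundle with $f_i(y)\ge u$. By (1), $D_jf_i(y)\ge u$ whenever $y_j>0$. For $j\ne i$, both caps are flat at the point $e_j/E$, so (Γ2) gives $\partial_jf_i(e_j/E)=E<u$. Hence $Ey_j<1$ for all $j\neq i$.

If $y_i=0$, it follows that
$$f_i(y)\le\gamma k+\frac{E+1/2}{N}+b+\frac12<E<u,$$
a contradiction. So $y_i>0$, and $\partial_if_i(y)\ge u$ forces $Ey_i+2E^2Y\le E$. Therefore
$$f_i(y)\le Ey_i+\gamma EY+\frac EN+E^2Y\le u-E(E-\gamma)Y.$$
Since $E>\gamma$, we get $Y=0$ and $y=e_i$. Each buyer thus holds her unique best attainable bundle, and this is a thrifty equilibrium.

Now give each buyer $1/k$ of every good other than her own. By (Γ3), her utility is at least
$$\gamma E\Big(1-\frac1N\Big)+\frac EN+b=(1+\gamma)E\Big(1-\frac1N\Big).$$
Its ratio to $u$ is at least $(1+\gamma)(1-2/N)>1+\gamma-\delta$. ∎
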